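# Recovering Temporal Dynamics from Static Voxel-Level Functional Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional connectivity (FC) analysis often replaces a resting-state fMRI scan by the matrix of zero-lag correlations between voxels. This matrix is unchanged when the time points are shuffled, so it is commonly taken to discard the dynamics of the scan. We determine how much it does discard, in a hierarchical spatiotemporal model with $n$ voxels and $T$ time points. First, it keeps asymptotically all of the Fisher information about time-reversible dependence between regions if and only if $n/T\to\infty$. Second, information about lagged coupling survives up to lags of order $n/T$ and is lost beyond them. For separable noise we obtain the limiting fraction retained in closed form. Third, under autoregressive noise, the whole scan can be reconstructed from its correlation matrix, up to sign and time reversal, if and only if $n/T^2\to\infty$ and two regions have different autoregressive coefficients. The reconstruction is an explicit two-step procedure that requires no knowledge of the model parameters. At sufficient spatial resolution, static FC therefore determines dynamic FC.

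*Keywords:* Dynamic connectivity; Fisher information; Random matrix theory; Resting-state fMRI; Spatiotemporal dependence.

## 1 Introduction

Functional connectivity (FC) between brain regions of interest (ROIs) is usually measured by zero-lag correlations of resting-state fMRI time series (Biswal et al., 1995; Friston, 2011). These correlations ignore the order of the observations. A large literature therefore studies lagged and time-varying connectivity as additional sources of information, and the size of that addition is debated (Mitra et al., 2014; Liégeois et al., 2017; Lurie et al., 2020). Vidaurre (2024) defines dynamic FC as the information between areas that static FC fails to capture. To interpret such a definition, or to justify reducing a scan to its correlations, one needs to know what the correlations retain.

Several recent methods work with correlations between individual voxels. Achard et al. (2023) use them to correct the bias caused by averaging within ROIs. Zhao, Reich and Hector (2025) take the voxel-wise correlations between ROIs as a summary statistic for estimating covariate effects. They derive its covariance under a spatiotemporal model and report accuracy close to that of full maximum likelihood in simulations. Their covariance formula involves the temporal autocorrelation, so some temporal information survives the reduction. However, they do not quantify it, and their ROI-level signals are independent over time. Novelli and Razi (2022) explain several distributional features of edge time series by static FC, but do not recover temporal order. In random matrix theory, temporal dependence is known to affect the eigenvalues of a sample covariance matrix (Liu, Aue and Paul, 2015). That result does not address the lagged dependence between specified series, or the series themselves.

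We show that the information in a voxel-level correlation matrix is governed by the ratio of the number of voxels $n$ to the number of time points $T$. The correlation matrix determines the scan up to an unknown orthogonal transformation of the time axis. Voxel-level noise has more power at low frequencies, so its principal components, sorted by variance, are approximately sorted by frequency. The noise thus supplies a frequency axis against which the ROI-level signals can be read. Sampling error blurs this axis by an amount of order $T/n$. Comparing the blur with $1$, with $1/h$ for a lag $h$, and with $1/T$ gives three thresholds.

To our knowledge, these are the first results that (i) give a sharp condition under which voxel-wise correlations lose no Fisher information about temporal coupling, (ii) compute the information retained as a function of the lag, and (iii) give a sharp condition, with an algorithm, for reconstructing a scan from its correlations.

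The proofs draw on earlier ideas. Rotation-equivariant covariance estimation with $n$ proportional to $T$ was developed by Ledoit and Péché (2011) and Bun et al. (2016). The Cauchy profile of eigenvectors under a small random perturbation is known for deformed Wigner matrices (Allez and Bouchaud, 2014; Benigni, 2020), and our thresholds $T$ and $T^2$ correspond to the two transitions of that model (Kravtsov et al., 2015). We prove the sample covariance version that we need. The main additional step is a regularity bound for the posterior mean over the orthogonal group, which turns the profile into a limit on all procedures. One lower bound uses an equivariant Cramér–Rao argument in the manner of Wahl (2021).

Section 2 presents the model, the reconstruction procedure and the three theorems. Section 3 evaluates the thresholds at typical data dimensions, and Section 4 discusses limitations. The proofs are in the Supporting Information.

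## 2 Method

### 2.1 Voxel-Level Spatiotemporal Model

Consider one participant and $K\ge2$ ROIs. Let $Z_k\in\mathbb R^{T\times n_k}$ hold the voxel time series of ROI $k$. Put $n=\sum_k n_k$ and $Z=(Z_1,\dots,Z_K)$. We assume

$$Z_k=a_k\mathbf 1^\top+W_k, \tag{1}$$

where $a_k\in\mathbb R^T$ is the ROI-level signal and $W_k$ is centered Gaussian noise with

$$\operatorname{Cov}\{W_k(t,s),W_k(t',s')\}=\sigma_k^2R_k(t,t')R_k^{\rm sp}(s,s')+\tau_k^2\,1(t=t',s=s').$$

The matrices $a=(a_1,\dots,a_K)$ and $W_1,\dots,W_K$ are independent. The model of Zhao et al. (2025) is the case of the AR(1) matrix $R_k=R_\phi=(\phi^{|t-t'|})$, an exponential spatial kernel, and Gaussian signals independent over time.

All limits are taken as $T\to\infty$ and $n=n(T)\to\infty$. We use the following conditions.

**C1.** The values $K$, $\sigma_k>0$ and $\tau_k\ge0$ are fixed. For a constant $L$, we have $n_k\ge n/L$, and the eigenvalues of $R_k^{\rm sp}$ lie in $[1/L,L]$.

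**C2.** $R_k(t,t')=\gamma_k(|t-t'|)$, with $\gamma_k(0)=1$ and $\sum_h h|\gamma_k(h)|<\infty$. The spectral density $g_k(\omega)=1+2\sum_{h\ge1}\gamma_k(h)\cos h\omega$ is positive, and $g_k'<0$ on $(0,\pi)$.

**C3.** The signal is a centered stationary Gaussian process whose spectral density matrix $f_\theta(\omega)$ is real and positive definite, with $\theta$ scalar. Both $f_\theta$ and $\partial_\theta f_\theta$ are jointly continuous, and $\partial_\theta f_\theta\not\equiv0$ at the true $\theta$.

An exponential kernel on a fixed voxel lattice satisfies the eigenvalue bounds in C1, and AR(1) noise with $0<\phi<1$ satisfies C2. Requiring $f_\theta$ to be real is equivalent to time reversibility.

To isolate a single lag, we use the *lag-$h$ family*

$$f_\theta(\omega)=\Sigma_a+\theta M\cos h\omega,\qquad\text{at }\theta=0. \tag{2}$$

Here $\Sigma_a$ is positive definite, $M\neq0$ is symmetric, and $h$ may depend on $T$. This family adds coupling at lag $h$ to the signals of Zhao et al.

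### 2.2 Summary Statistic: The Voxel-wise Correlation Matrix

The summary statistic is the $n\times n$ matrix

$$Y=Z^\top Z/T.$$

Following Zhao et al., we call its entries correlations. They use only the blocks $Y_{kl}=Z_k^\top Z_l/T$ with $k\ne l$. With three large ROIs this makes no difference.

**Proposition 1.** *Assume C1 and C2. If three ROIs each contain at least $T$ voxels, the between-ROI blocks determine $Y$ almost surely.*

Two scans have the same $Y$ exactly when one is $O$ times the other for a $T\times T$ orthogonal matrix $O$. Joshi et al. (2018) use this fact to align scans. Shuffling the time points is a special case.

Let $\mathcal I_Y$ and $\mathcal I_Z$ be the Fisher information about $\theta$ in $Y$ and in $Z$. Here the noise parameters are treated as known, as in the second step of Zhao et al. If participant $i$ has $\theta_i=\mathbf x_i^\top\beta$, the information about the covariate effect $\beta$ is $\sum_i\mathcal I(\theta_i)\mathbf x_i\mathbf x_i^\top$. At $\beta=0$, the ratio $\mathcal I_Y/\mathcal I_Z$ is therefore the relative efficiency of the summary statistic for covariate effects. Note that in family (2), $\mathbb E(Y)$ does not depend on $\theta$.

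### 2.3 Two-Step Reconstruction Framework

Suppose that $R_k=R_{\phi_k}$ with $\phi_1\ne\phi_2$. Let $e_t$ be the coordinate vectors and $F$ the time reversal matrix, so $Fe_t=e_{T+1-t}$. Let $P$ have entries $1(|t-t'|=1)$, and put $\Pi=e_1e_1^\top+e_Te_T^\top$. Then

$$\{(1+\phi^2)I-(1-\phi^2)R_\phi^{-1}\}/\phi=P+\phi\Pi. \tag{3}$$

Two different coefficients thus reveal $\Pi$, which marks the ends of the scan.

The procedure uses only $Y$, $T$ and the ROI labels. It starts from any factorization $TY=\tilde Z^\top\tilde Z$ with $\tilde Z\in\mathbb R^{T\times n}$, and returns zero if a step is undefined.

**Step 1: Region-by-Region Estimation of the Temporal Correlation.** For $k=1,2$, center the rows of $\tilde Z_k$ across voxels to obtain $X_k$. Put

$$S_k=X_kX_k^\top/n_k,\qquad \bar\lambda_k=\operatorname{tr}S_k/T,\qquad c_{kp}=\operatorname{tr}(S_k-\bar\lambda_kI)^p/T,$$

and define $\mu_p(\phi)=\operatorname{tr}(R_\phi-I)^p/T$. Let $\tilde\phi_k\in(0,1)$ solve $9\phi^2/\{2(1-\phi^2)\}=c_{k3}^2/c_{k2}^3$. Let $\hat\phi_k$ be the root of $\mu_3(\phi)^2/\mu_2(\phi)^3=c_{k3}^2/c_{k2}^3$ nearest to $\tilde\phi_k$. Set

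$$\hat\alpha_k=\{c_{k2}/\mu_2(\hat\phi_k)\}^{1/2},\qquad \hat R_k=I+(S_k-\bar\lambda_kI)/\hat\alpha_k.$$

Let $\hat B_k$ be the left side of (3) evaluated at $(\hat\phi_k,\hat R_k)$, and put $\hat\Pi=(\hat B_1-\hat B_2)/(\hat\phi_1-\hat\phi_2)$.

**Step 2: Recovery of the Time Axis.** Let $(\hat\lambda_i,u_i)$ be the eigenpairs of $\hat R_1$. Let $(\hat r_j,\hat v_j)$ be those of the Toeplitz matrix $R_{\hat\phi_1}$, in decreasing order and with $\hat v_j(1)>0$. Let $j(i)$ index the $\hat r_j$ nearest to $\hat\lambda_i$, and put

$$\hat F=\sum_i(-1)^{j(i)+1}u_iu_i^\top.$$

Take unit eigenvectors $\hat e_+$ and $\hat e_-$ for the largest and smallest eigenvalues of $\hat\Pi\hat F\hat\Pi$. With $\hat e=(\hat e_++\hat e_-)/\sqrt2$, return

$$\hat Z=\hat O\tilde Z,\qquad \hat O=\sum_i\operatorname{sgn}(u_i^\top\hat e)\,\hat v_{j(i)}u_i^\top. \tag{4}$$

### 2.4 Asymptotic Properties

The first theorem locates the point at which the summary statistic becomes fully informative.

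**Theorem 1 (Threshold for full information).** *Assume C1 and C2.*

*(a) If $n/T\to\infty$, then $\mathcal I_Y/\mathcal I_Z\to1$ for every family satisfying C3.*

*(b) There is $c>0$ such that, in the lag-$h$ family with any $1\le h<T$,*

$$\mathcal I_Y/\mathcal I_Z\le\frac{1+o(1)}{1+cT/n}.$$

When $n/T\to0$, the fraction of lagged information retained vanishes, in agreement with the usual view of static FC. When $n/T$ is bounded, a positive fraction is lost even at lag one.

The second theorem describes the loss as the lag grows. Suppose the ROIs share one temporal spectrum $g$, as in Zhao et al. Choose constants $0\le\underline\nu\le\bar\nu$ with $\underline\nu\le\tau_k^2/(\sigma_k^2\lambda)\le\bar\nu$ for every $k$ and every eigenvalue $\lambda$ of $R_k^{\rm sp}$. Define

$$\Phi_\nu(x)=\frac1\pi\int_0^\pi\exp\left[-2x\left\{\frac{g(\omega)+\nu}{g'(\omega)}\right\}^2\right]d\omega .$$

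This function decreases continuously from $\Phi_\nu(0)=1$ to $\Phi_\nu(\infty)=0$.

**Theorem 2 (Information retained at lag $h$).** *Assume C1 and C2 with $g_1=\dots=g_K=g$. In the lag-$h$ family, let $h\to\infty$, $h/T\to0$ and $hT/n\to x\in[0,\infty]$. Then*

$$\Phi_{\bar\nu}(x)\le\liminf\frac{\mathcal I_Y}{\mathcal I_Z}\le\limsup\frac{\mathcal I_Y}{\mathcal I_Z}\le\Phi_{\underline\nu}(x).$$

*In particular, the ratio tends to one if and only if $x=0$, and to zero if and only if $x=\infty$. For separable noise, meaning $\tau_k=0$ for all $k$, it converges to $\Phi_0(x)$.*

The range of lags retained, $n/T$, reaches the length of the scan when $n$ is of order $T^2$. The third theorem shows that the scan itself becomes recoverable at that point. Since $\pm Z$ and $\pm FZ$ have the same $Y$, we use the loss

$$\ell(\hat Z,Z)=\min_{\Gamma\in\{\pm I,\pm F\}}\frac{\|\hat Z-\Gamma Z\|_F^2}{nT}.$$

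**Theorem 3 (Threshold for reconstruction).** *Assume C1 and $R_k=R_{\phi_k}$ with fixed $\phi_k\in(0,1)$.*

*(a) Suppose that $\phi_1\ne\phi_2$ and $n/T^2\to\infty$. For any distribution of the signals with $\mathbb E(a_ka_k^\top)\preceq LI$, the estimator (4) satisfies $\ell(\hat Z,Z)\to0$ in probability.*

*(b) Suppose that the rows of $a$ are independent $\mathcal N(0,\Sigma_a)$, and that either $n=O(T^2)$ or $\phi_1=\dots=\phi_K$. There is $c>0$ such that, for large $T$, every estimator based on $Y$ has $\Pr\{\ell(\hat Z,Z)\ge c\}\ge c$. This holds even if all parameters are known.*

In part (a), the signals may be non-Gaussian, nonstationary and irreversible, and the spatial correlations need no parametric form. Averaging $\hat Z$ within ROIs recovers the signals in mean square over time. Hence $Y$ consistently determines their lagged sample covariances, and their connectivity in windows covering a fixed fraction of the scan, up to one global reversal of time.

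## 3 Illustration

For separable AR(1) noise, the maximum of $|g'/g|$ is $2\phi/(1-\phi^2)$. At the most favorable frequency, the integrand in Theorem 2 therefore decays as $e^{-h/h_0}$, where

$$h_0=\frac{2\phi^2}{(1-\phi^2)^2}\cdot\frac nT .$$

With $\phi=0.3$, the value simulated by Zhao et al., this gives $h_0\approx0.22\,n/T$. For $100{,}000$ voxels and $1{,}000$ time points, $h_0$ is about 22 lags.

Their application has $T=50$ and three ROIs with 118 voxels in total, so $n$ is comparable to $T$. For the same scans $T^2=2{,}500$, far below a whole-brain voxel count. Both thresholds thus fall within the dimensions of ordinary studies. These figures evaluate asymptotic formulas and are not finite-sample guarantees.

## 4 Discussion

How much a correlation matrix discards depends on its spatial resolution. With many more voxels than time points, the sample matrix contains temporal information that is absent from its expectation, and the autocorrelation of the noise makes that information accessible. This supports using voxel-wise correlations as a summary statistic in models with temporal coupling. It also means that a shared voxel-level correlation matrix should not be assumed to conceal the underlying time series.

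The results assume stationary Gaussian noise and do not cover temporal filtering or voxel-by-voxel standardization. For nonseparable noise, Theorem 2 gives the sharp threshold but only brackets the constant. Theorem 3 uses the AR(1) form through (3). Reconstruction under general noise spectra, and the information about irreversible coupling when $T\ll n\ll T^2$, are not settled here.

# Supporting Information

The constants $c,C>0$ do not depend on $T$, $n$ or $h$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Eigenvalues are listed in decreasing order. For symmetric matrices we use the Weyl and Davis–Kahan perturbation bounds, Lidskii's inequality $\sum_j|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|_1$ (Bhatia, 1997), and

$$\|\psi(A)-\psi(B)\|_F\le\operatorname{Lip}(\psi)\|A-B\|_F. \tag{5}$$

Inequality (5) follows by expanding both sides in the two eigenbases.

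## A Proof of Proposition 1

Given $k$, choose distinct $l,m\ne k$ with $n_l,n_m\ge T$. Almost surely $Z_l$ and $Z_m$ have rank $T$. The Moore–Penrose inverse then satisfies $Z_l(Z_m^\top Z_l)^+Z_m^\top=I$. Hence $Y_{kk}=Y_{kl}Y_{ml}^+Y_{mk}$. ∎

## B Auxiliary Results

Let $R$ and $g$ satisfy C2, without the normalization $\gamma(0)=1$. Let $(r_j,v_j)$ be the eigenpairs of $R$. Let $\Delta_h$ have entries $\frac12 1(|t-t'|=h)$. Put

$$\omega_j=\frac{j\pi}{T+1},\qquad s_j(t)=\Big(\frac2{T+1}\Big)^{1/2}\sin t\omega_j,\qquad \Omega=\sum_j\omega_js_js_j^\top .$$

The vectors $s_j$ form an orthonormal basis.

**Lemma 1.**

*(a) $\|R-g(\Omega)\|_1\le C$ and $\sum_j|r_j-g(\omega_j)|\le C$.*

*(b) A Toeplitz matrix with continuous even symbol $\varphi$ differs from $\varphi(\Omega)$ by $o(\sqrt T)$ in Frobenius norm.*

*(c) If $h=o(T)$, then $\|\Delta_h-\sum_j\cos(h\omega_j)v_jv_j^\top\|_F^2=o(T)$.*

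*Proof.* For $h<t\le T-h$, we have $(\Delta_hs_j)(t)=\cos(h\omega_j)s_j(t)$. So $\Delta_h-\cos h\Omega$ has rank at most $2h$ and norm at most 2. Summing over $h$ and applying Lidskii's inequality gives (a). Uniform approximation by cosine polynomials gives (b).

For (c), draw $(j,k)$ with probability $(v_j^\top s_k)^2/T$. Both marginals are uniform. By Duhamel's formula and (a),

$$\mathbb E\big|1-e^{it\{r_j-g(\omega_k)\}}\big|^2=\frac1T\|e^{itR}-e^{itg(\Omega)}\|_F^2\le\frac2T\|e^{itR}-e^{itg(\Omega)}\|_1\le\frac{C|t|}T .$$

The characteristic functions of $T\{r_j-g(\omega_k)\}$ are thus equicontinuous at zero, so these variables are tight. By (a), $T\{g(\omega_j)-g(\omega_k)\}$ is tight. Since $g'$ is continuous and negative on $(0,\pi)$, so is $T(\omega_j-\omega_k)$. Therefore

$$\frac1T\Big\|\cos h\Omega-\sum_j\cos(h\omega_j)v_jv_j^\top\Big\|_F^2=\mathbb E(\cos h\omega_j-\cos h\omega_k)^2\to0 .$$

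Finally, $\|\Delta_h-\cos h\Omega\|_F^2\le8h=o(T)$. ∎

From now on, $\omega$ is uniform on $(0,\pi)$ and independent of the data, and $J=\lceil T\omega/\pi\rceil$. The symbols $O_p$ and $o_p$ include this randomness. Lemma 1(a) gives $r_J=g(\omega)+O_p(1/T)$.

For a finite positive measure $\mu$, let $m_\mu(z)=\int(t-z)^{-1}d\mu(t)$ be its Stieltjes transform. For a symmetric $T\times T$ matrix, let $m_S(z)=T^{-1}\operatorname{tr}(S-z)^{-1}$.

**Lemma 2.** *Let $\mu$ be independent of $\omega$, with total mass $O_p(1)$. Let $\eta>0$, $\alpha>0$ and $\alpha'$ be deterministic, with $\alpha$, $1/\alpha$ and $\alpha'$ bounded. If $\operatorname{Im}z=\eta$ and $\operatorname{Re}z=\alpha g(\omega)+\alpha'+O_p(\eta)$, then $m_\mu(z)=O_p(1)$.*

*Proof.* We use Kolmogorov's argument for conjugate functions. Normalize $\mu$ to mass one. The function $\{-im_\mu(w+i\eta)\}^{1/2}$ is bounded and analytic in the upper half-plane, with argument in $[-\pi/4,\pi/4]$. Poisson's formula at $w=i$ gives

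$$\int|m_\mu(y+i\eta)|^{1/2}\frac{dy}{\pi(1+y^2)}\le\sqrt2 .$$

The law of $g(\omega)$ is absolutely continuous with bounded support, so the claim holds when the $O_p(\eta)$ term is absent. A horizontal shift of size at most $A\eta$ changes $m_\mu(z)$ by at most $A(1+A)\operatorname{Im}m_\mu(z)$, which gives the general case. ∎

**Lemma 3.** *Let $X$ be $T\times n$, with $y_j=X^\top v_j\sim\mathcal N(0,D_j)$ independent and $\|D_j\|\le C$. Put*

$$S=XX^\top/n,\qquad G_j=v_j^\top(S-z)^{-1}v_j,\qquad \Xi=X^\top(S-z)^{-1}X/n.$$

*For deterministic $z$ with $|z|\le C$ and $\eta=\operatorname{Im}z\ge1/T$,*

$$\frac1{G_j}=\frac{\operatorname{tr}D_j}n-z-\frac{\operatorname{tr}(D_j\Xi)}n+\delta_j,\qquad \mathbb E|\delta_j|^2\le\frac Cn+\frac{CT\{1+\mathbb E\operatorname{Im}m_S(z)\}}{n^2\eta}.$$

*Proof.* We have $\Xi=I+z(X^\top X/n-z)^{-1}$. Define $\Xi_j$ in the same way with $X^\top X-y_jy_j^\top$ in place of $X^\top X$. The Schur complement formula gives

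$$1/G_j=-z+y_j^\top(I-\Xi_j)y_j/n.$$

Given $\Xi_j$, the last term has mean $\operatorname{tr}\{D_j(I-\Xi_j)\}/n$ and variance at most $C(n+\|\Xi_j\|_F^2)/n^2$. The matrix $\Xi-\Xi_j$ has rank one and norm at most $C/\eta$. Also,

$$\|\Xi\|_F^2=\sum_i\frac{\lambda_i(S)^2}{|\lambda_i(S)-z|^2}\le2T+\frac{2|z|^2T\operatorname{Im}m_S(z)}\eta .$$

Combining these bounds with $\eta^{-2}\le T/\eta$ proves the claim. ∎

## C Proof of Theorem 1

**(A) Statistics available from $Y$.** Let $Q$ be the score based on $a$, and put $\mathcal I_a=\operatorname{Var}Q$. The score based on $Y$ is $\mathbb E(Q\mid Y)$. For every possibly randomized function $\hat Q$ of $Y$, we therefore have

$$0\le\mathcal I_a-\mathcal I_Y\le\operatorname{Var}(Q-\hat Q). \tag{6}$$

The same holds with $Z$ in place of $Y$.

Up to a constant, $Q=\frac12\sum_{k,l}a_k^\top Q_{kl}a_l$. Here $Q_{kl}$ are the blocks of $\Sigma^{-1}\dot\Sigma\Sigma^{-1}$, with $\Sigma$ the covariance of $a$ and the dot denoting $\partial_\theta$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity, so $\mathcal I_a\asymp\sum_{k,l}\|Q_{kl}\|_F^2$. Under C3 this is of order $T$.

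Let $\bar Z_k$ be the ROI average. Then $\bar Z_k-a_k$ is independent of $a$ and has covariance of norm at most $C/n$. Substituting $\bar Z$ for $a$ in $Q$ changes it by a Gaussian quadratic form with variance at most $C\mathcal I_a/n$. Hence $\mathcal I_Z/\mathcal I_a\to1$, and it suffices to study $\mathcal I_Y/\mathcal I_a$.

In ROI $k$, take an orthonormal basis of $\mathbf 1^\perp$ that diagonalizes the compression of $R_k^{\rm sp}$. The resulting $n_k-1$ contrasts of $Z_k$ do not involve $a_k$. They are independent, with covariances $\sigma_k^2\lambda R_k+\tau_k^2I$, where $\lambda\ge\lambda_{\min}(R_k^{\rm sp})$. Rescaling them and adding independent white noise produces independent $\mathcal N(0,R_k+\bar\nu I)$ columns. Let $X$ collect these columns, from one ROI or from several.

Call a matrix function $\Psi$ *equivariant* if $\Psi(OX)=O\Psi(X)O^\top$ for all orthogonal $O$. For such functions, the joint conditional law of the variables $\bar Z_k^\top\Psi(X)\bar Z_l$ given $Z$ is unchanged by $Z\mapsto OZ$. They are therefore randomized functions of $Y$. If $\|\Psi\|\le C$, independence of $a$ and the noise gives

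$$\mathbb E\{\bar Z_k^\top\Psi(X)\bar Z_l-a_k^\top\Psi(X)a_l\}^2\le C(T/n+T^2/n^2). \tag{7}$$

**(B) Proof of part (a).** Put $\varphi=f_\theta^{-1}\dot f_\theta f_\theta^{-1}$. Lemma 1(b), with the bounds on the eigenvalues of $\Sigma$, gives $\|Q_{kl}-\varphi_{kl}(\Omega)\|_F^2=o(T)$.

Fix $\delta>0$. Since $g_1$ is strictly monotone, there are bounded Lipschitz functions $\psi_{kl}$ with $|\psi_{kl}(g_1+\bar\nu)-\varphi_{kl}|\le\delta$ on $[0,\pi]$. Build $X$ from ROI 1 and put $S=XX^\top/(n_1-1)$. Then $\mathbb E\|S-R_1-\bar\nu I\|_F^2\le CT^2/n=o(T)$. By (5) and Lemma 1(a),

$$\mathbb E\|\psi_{kl}(S)-Q_{kl}\|_F^2\le C\delta^2T+o(T).$$

Given $X$, the variance of $a_k^\top\{\psi_{kl}(S)-Q_{kl}\}a_l$ is at most $C\|\psi_{kl}(S)-Q_{kl}\|_F^2$. Its conditional mean is $\operatorname{tr}\{\psi_{kl}(S)\mathbb E(a_la_k^\top)\}$ plus a constant. By (5), the gradient of this mean in $X$ has norm at most $C_\delta\sqrt T\|X\|/n$. The Gaussian Poincaré inequality bounds its variance by $C_\delta T/n$.

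Apply (6) and (7) with $\hat Q=\frac12\sum_{k,l}\bar Z_k^\top\psi_{kl}(S)\bar Z_l$. This gives $\limsup(\mathcal I_a-\mathcal I_Y)/T\le C\delta^2$, and $\delta$ is arbitrary.

**(C) Reduction for the lag-$h$ family.** Write $\Delta=\Delta_h$. Then $\|\Delta\|\le1$, $\operatorname{tr}\Delta=0$ and $\|\Delta\|_F^2=(T-h)/2$. The score is $Q=q_a(\Delta)$, where

$$q_a(B)=\tfrac12\sum_{k,l}(\Sigma_a^{-1}M\Sigma_a^{-1})_{kl}\,a_k^\top Ba_l .$$

For symmetric traceless $B$, this has mean zero and variance $c_0\|B\|_F^2$, with $c_0=\frac12\operatorname{tr}(\Sigma_a^{-1}M)^2>0$.

For a centered Gaussian matrix $X$ with $T$ rows and density $p$, define

$$\hat\Delta(X)=\frac{\int O\Delta O^\top p(O^\top X)\,dO}{\int p(O^\top X)\,dO},\qquad \mathcal V(X)=\mathbb E\|\hat\Delta(X)\|_F^2, \tag{8}$$

where $dO$ is Haar measure on the orthogonal group. The function $\hat\Delta$ is equivariant and traceless, with norm at most one. If $O$ is Haar distributed and independent of $X$, then $\hat\Delta(OX)=\mathbb E(O\Delta O^\top\mid OX)$. This has two consequences.

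First, for every bounded equivariant $\Psi$,

$$\mathbb E\operatorname{tr}\{\Delta\Psi(X)\}=\mathbb E\operatorname{tr}\{\hat\Delta(X)\Psi(X)\}. \tag{9}$$

Second, by Jensen's inequality, $\mathcal V$ cannot increase if we delete columns, multiply on the right by a fixed invertible matrix, or add independent white noise to columns. Each of these operations can be performed, in distribution, on $OX$ without knowing $O$.

Let $W=(W_1,\dots,W_K)$. The matrix $Y$ is a function of $(Oa,OW)$. At $\theta=0$, $Oa$ has the law of $a$ and is independent of $(O,W)$. Hence $\mathbb E(Q\mid Oa,OW)=q_{Oa}\{\hat\Delta(OW)\}$, and

$$\mathcal I_Y/\mathcal I_a\le\mathcal V(W)/\|\Delta\|_F^2. \tag{10}$$

Conversely, take $X$ as in (A) and $\hat Q=q_{\bar Z}\{\hat\Delta(X)\}$. By (9), $\mathbb E\|\Delta-\hat\Delta(X)\|_F^2=\|\Delta\|_F^2-\mathcal V(X)$. If $n\ge T$ and $h\le T/2$, then (6) and (7) give

$$\mathcal I_Y/\mathcal I_a\ge\mathcal V(X)/\|\Delta\|_F^2-o(1). \tag{11}$$

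**(D) Proof of part (b).** Let $(d_j,w_j)$ be the eigenpairs of $\bar\Delta=\mathbb E\hat\Delta(W)$, so that $\sum_jd_j=0$. For $j\ne k$, let $O_t$ rotate the plane of $w_j$ and $w_k$ by the angle $t$. By equivariance, the derivative of $\mathbb E\{w_j^\top\hat\Delta(O_tW)w_k\}$ at zero is $\pm(d_j-d_k)$.

The covariance of $O_tW$ has eigenvalues bounded away from zero and infinity. Its derivative in $t$ has squared Frobenius norm at most $Cn$. The Fisher information about $t$ is therefore at most $Cn$, and the Cramér–Rao inequality gives

$$\operatorname{Var}\{w_j^\top\hat\Delta(W)w_k\}\ge(d_j-d_k)^2/(Cn).$$

Summing over $j\neq k$ yields $\mathcal V(W)\ge(1+cT/n)\|\bar\Delta\|_F^2$. By (9), we also have $\mathcal V(W)=\operatorname{tr}(\Delta\bar\Delta)\le\|\Delta\|_F\|\bar\Delta\|_F$. Hence $\mathcal V(W)\le\|\Delta\|_F^2/(1+cT/n)$, and (10) completes the proof. ∎

## D Proof of Theorem 2

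The noise $W$ can be generated from $n$ independent $\mathcal N(0,R+\underline\nu I)$ columns by adding white noise and multiplying on the right by a fixed matrix. Part C(A) produces $n-K$ independent $\mathcal N(0,R+\bar\nu I)$ columns. We absorb $\nu$ into $R$ and $g$. By (10) and (11), it then suffices to prove that

$$2\mathcal V(X)/T\to\Phi_0(x)\quad\text{when $X$ has $n$ independent $\mathcal N(0,R)$ columns.} \tag{12}$$

Since $\mathcal V$ is monotone in $n$, the cases $x=0$ and $x=\infty$ follow from the others. Assume $0<x<\infty$ and put $\epsilon=T/n$. Then $\epsilon\to0$, $h\epsilon\to x$, and $T\epsilon=n\epsilon^2\to\infty$. Let $S=XX^\top/n=U\Lambda U^\top$, with eigenpairs $(\lambda_i,u_i)$. The eigenvalues are almost surely distinct.

**(A) Cauchy limit of the spectral measures.** Fix $w$ in the upper half-plane and put $z=g(\omega)+\epsilon w$. Lemma 3, applied conditionally on $\omega$ with $D_j=r_jI$, gives

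$$1/G_j=\kappa r_j-z+\delta_j,\qquad \kappa=1-\epsilon\{1+zm_S(z)\}. \tag{13}$$

By Lemma 2, each of $m_S(z)$, $m_R(z)$ and $\mathbb E\{m_S(z)\mid\omega\}$ is $O_p(1)$. Therefore $\kappa-1=O_p(\epsilon)$ and $\max_j\mathbb E(|\delta_j|^2\mid\omega)=O_p(1/n)$.

The quantity $1+zm_S(z)=T^{-1}\sum_i\lambda_i/(\lambda_i-z)$ has nonnegative imaginary part. Thus $|\kappa r_j-z|\ge\operatorname{Im}z$, and so $\max_j|r_j-z|/|\kappa r_j-z|=O_p(1)$. We also have

$$\frac1T\sum_j|G_j|^2\le\frac{\operatorname{Im}m_S(z)}{\operatorname{Im}z},\qquad \frac1T\sum_j\frac1{|r_j-z|^2}=\frac{\operatorname{Im}m_R(z)}{\operatorname{Im}z}.$$

The Cauchy–Schwarz inequality now gives

$$\big|m_S(z)-\kappa^{-1}m_R(z/\kappa)\big|^2\le\frac1T\sum_j|G_j|^2\cdot\frac1T\sum_j\frac{|\delta_j|^2}{|\kappa r_j-z|^2}=O_p\Big(\frac1{n\epsilon^2}\Big)=o_p(1). \tag{14}$$

Write $z/\kappa=g(\omega)+\epsilon w'$. Then $w'=w+g(\omega)\{1+zm_S(z)\}+o_p(1)$. With probability arbitrarily close to one, $w'$ therefore lies in a fixed compact subset $\mathcal K$ of the open upper half-plane.

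Let $m_g$ be the Stieltjes transform of the law of $g(\omega)$. Let $D(t)$ be the difference between the distribution function of that law and the empirical distribution function of the $r_j$. Lemma 1(a) gives $\int|D|\le C/T$. Integration by parts gives

$$\sup_{w'\in\mathcal K}|(m_R-m_g)(y+\epsilon w')|\le C_{\mathcal K}\int\frac{|D(t)|\,dt}{(t-y)^2+\epsilon^2}.$$

The integral of the right side over $y$ is $O\{1/(T\epsilon)\}=o(1)$. The left side is therefore $o_p(1)$ at $y=g(\omega)$.

By Fatou's theorem, the Stieltjes transform of a density has a finite nontangential limit almost everywhere, with imaginary part $\pi$ times the density (Garnett, 2007). Let $m^*(\omega)$ be the limit of $m_g$ at $g(\omega)$, so that $\operatorname{Im}m^*=1/|g'|$. Then (14) gives $m_S(z)=m^*(\omega)+o_p(1)$. Substituting in (13) with $j=J$ yields

$$\epsilon G_J=-\frac1{w+\zeta(\omega)}+o_p(1),\qquad \zeta=g(1+gm^*).$$

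The left side is the Stieltjes transform, at $w$, of the measure with mass $(u_i^\top v_J)^2$ at $\{\lambda_i-g(\omega)\}/\epsilon$. The limit is the transform of a Cauchy law. Passing to almost surely convergent subsequences on a countable dense set of $w$ shows that this measure converges weakly, in probability, to the Cauchy law with center $-\operatorname{Re}\zeta(\omega)$ and scale $g(\omega)^2/|g'(\omega)|$.

**(B) Performance of spectral estimators.** Let $\mathcal F_A$ be the set of functions bounded by $A$ with Lipschitz constant at most $A/\epsilon$. Let $\vartheta_\omega$ be Cauchy with center $\vartheta_0(\omega)=-\operatorname{Re}\zeta/g'$ and scale $\vartheta_1(\omega)=(g/g')^2$.

Weak convergence is uniform over test functions with bounded supremum and Lipschitz constant. Lemma 1(c), part (A) and the differentiability of $g$ therefore give, uniformly over $\psi\in\mathcal F_A$,

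$$\frac1T\operatorname{tr}\{\Delta\psi(S)\}=\frac1\pi\int_0^\pi\cos(h\omega)\,\mathbb E_\vartheta\,\psi\{g(\omega+\epsilon\vartheta_\omega)\}\,d\omega+o_p(1).$$

Suppose first that $\vartheta_0$ and $\vartheta_1$ are step functions. On each step, translate $\omega$ by $\epsilon\vartheta_\omega$. The resulting error at the endpoints is $o(1)$, and

$$\mathbb E_\vartheta\cos(h\omega-h\epsilon\vartheta_\omega)=e^{-h\epsilon\vartheta_1}\cos(h\omega-h\epsilon\vartheta_0).$$

In general, approximate $\vartheta_0$ and $\vartheta_1$ in measure by step functions. Cauchy laws are continuous in total variation as functions of their parameters, so the approximation error is small uniformly in $\psi$ and $T$. Define

$$b^*(\omega)=e^{-x\vartheta_1(\omega)}\cos\{h\omega-x\vartheta_0(\omega)\}.$$

With the inner product and norm of $L^2(d\omega/\pi)$, we have shown that $T^{-1}\operatorname{tr}\{\Delta\psi(S)\}=(b^*,\psi\circ g)+o_p(1)$. The same argument without the cosine gives $T^{-1}\operatorname{tr}\psi(S)^2=\|\psi\circ g\|_2^2+o_p(1)$. All terms are bounded, so

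$$\mathbb E\sup_{\psi\in\mathcal F_A}\left|\frac{2\operatorname{tr}\{\Delta\psi(S)\}-\operatorname{tr}\psi(S)^2}T-\|b^*\|_2^2+\|b^*-\psi\circ g\|_2^2\right|\to0. \tag{15}$$

By the Riemann–Lebesgue lemma, $\|b^*\|_2^2\to\Phi_0(x)/2$.

**(C) Regularity of the posterior mean.** We show that $\hat\Delta$ is close to an estimator of the kind treated in (B). Let $\langle\cdot\rangle$ average over orthogonal matrices $V$ with density, relative to Haar measure, proportional to $\exp\{-\frac n2\operatorname{tr}(V^\top R^{-1}V\Lambda)\}$. Write $\tilde B=V^\top BV$ for a symmetric matrix $B$, and put $N=R^{-1}$.

Substituting $O=UV^\top$ in (8) gives $\hat\Delta=U\langle\tilde\Delta\rangle U^\top$. The density is unchanged when a column of $V$ changes sign, so $\langle\tilde\Delta\rangle$ is diagonal. Put $b_k=\langle\tilde\Delta_{kk}\rangle$ and $\beta_k=\langle\tilde N_{kk}\rangle$.

Rotate columns $k$ and $l$ of $V$. The derivative of $\tilde B_{kl}$ along this rotation is $\tilde B_{ll}-\tilde B_{kk}$, and that of $\operatorname{tr}(\tilde N\Lambda)$ is $2(\lambda_k-\lambda_l)\tilde N_{kl}$. Integration by parts gives

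$$\langle\tilde B_{ll}-\tilde B_{kk}\rangle=n(\lambda_k-\lambda_l)\langle\tilde B_{kl}\tilde N_{kl}\rangle .$$

Taking $B=N$ shows that $\beta_k$ is monotone in $k$, and it evaluates $\langle\tilde N_{kl}^2\rangle$. Taking $B=\Delta$ and applying the Cauchy–Schwarz inequality then gives

$$(b_k-b_l)^2\le n\,|\lambda_k-\lambda_l|\,|\beta_k-\beta_l|\,\langle\tilde\Delta_{kl}^2\rangle . \tag{16}$$

Fix $\delta\in(0,1)$ and partition the real line into cells of length $\delta\epsilon$. Suppose a cell $I$ contains $N_I\geq 1$ eigenvalues. Let $\bar b_I$ be the mean of the corresponding $b_k$, and let $o_I$ be the oscillation of the corresponding $\beta_k$. Since $\sum_l\tilde\Delta_{kl}^2\le1$, inequality (16) gives

$$\sum_{\lambda_k\in I}(b_k-\bar b_I)^2=\frac1{2N_I}\sum_{\lambda_k,\lambda_l\in I}(b_k-b_l)^2\le\frac{n\delta\epsilon\,o_I}2=\frac{\delta T\,o_I}2 .$$

By monotonicity, $\sum_Io_I\le\|R^{-1}\|\le C$. Consider the step function equal to $\bar b_I$ on each occupied cell and to zero elsewhere. Its total squared error at the eigenvalues is at most $C\delta T$.

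Let $\psi_\Lambda$ be the average of this step function over a uniform shift of the grid. Two points $y,y'$ fall in different cells with probability at most $|y-y'|/(\delta\epsilon)$, so $\psi_\Lambda\in\mathcal F_{2/\delta}$. By Jensen's inequality,

$$\|\hat\Delta-\psi_\Lambda(S)\|_F^2\le C\delta T. \tag{17}$$

**(D) Conclusion.** If $\psi$ depends on the data only through $\Lambda$, then $\psi(S)$ is equivariant. By (9),

$$\mathcal V(X)=\mathbb E\big[2\operatorname{tr}\{\Delta\psi(S)\}-\operatorname{tr}\psi(S)^2\big]+\mathbb E\|\hat\Delta-\psi(S)\|_F^2 .$$

Taking $\psi=\psi_\Lambda$ and using (15) and (17) gives $\limsup\mathcal V(X)/T\le\Phi_0(x)/2+C\delta$.

For the lower bound, write $b^*=b_1^*\cos h\omega+b_2^*\sin h\omega$, where $b_1^*$ and $b_2^*$ do not depend on $T$. Approximate them within $\delta$ in $L^2$ by smooth functions with compact support in $(0,\pi)$. The resulting approximation of $b^*$ equals $\psi\circ g$ for a deterministic $\psi\in\mathcal F_A$, with $A$ independent of $T$. Then (15) gives $\liminf\mathcal V(X)/T\ge\Phi_0(x)/2-4\delta^2$.

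Letting $\delta\to0$ proves (12). ∎

## E Proof of Theorem 3

**(A) Eigenvectors of $R_\phi$.** The following description is classical (Kac, Murdock and Szegő, 1953). Let $\chi(\xi)=\arg(1-\phi e^{-i\xi})$, which is smooth in $(\xi,\phi)$ and vanishes at $\xi=0$ and $\xi=\pi$. For large $T$, let $\xi_j\in(0,\pi)$ be the unique solution of

$$(T+1)\xi+2\chi(\xi)=j\pi,\qquad j=1,\dots,T.$$

The sequence $y(t)=\sin\{t\xi_j+\chi(\xi_j)\}$ satisfies $y(0)=\phi y(1)$ and $y(T+1-t)=(-1)^{j+1}y(t)$. It is thus an eigenvector of $P+\phi\Pi$, with eigenvalue $2\cos\xi_j$. By (3), its normalization is $v_j$, with $r_j=g(\xi_j)$ and $Fv_j=(-1)^{j+1}v_j$.

We have $y(1)=\sin\xi_j/|1-\phi e^{-i\xi_j}|$ and $y(t)^2+y(t+1)^2\ge\frac12\sin^2\xi_j$. Therefore

$$\frac{\sin\xi_j}{2\sqrt T}\le v_j(1)\le\frac C{\sqrt T}. \tag{18}$$

The defining equation gives $\xi_j=j\pi/T+O(1/T)$, $\xi_{j+1}-\xi_j=\pi/T+O(T^{-2})$ and $\partial_\phi\xi_j=O(1/T)$. For indices with $\sin\xi_j\ge\delta$, and for $\phi'$ near $\phi$, it follows that

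$$\min_{j'\ne j}|r_j-r_{j'}|\ge c_\delta/T,\qquad \|v_j(\phi')-v_j(\phi)\|\le C_\delta|\phi'-\phi|. \tag{19}$$

The number of remaining indices is $O(\delta T)$.

**(B) Accuracy of Step 1.** We now prove part (a). The set of outputs (4), over the four sign choices for $\hat e_\pm$, does not depend on the factorization of $Y$. We may thus take $\tilde Z=Z$ and treat all four choices. The matrices $S_k$ then depend only on the noise.

Let $H_k$ be the centering matrix across voxels. Then $\Sigma_k=\mathbb ES_k=\alpha_kR_{\phi_k}+\alpha_k'I$, where $\alpha_k=\sigma_k^2\operatorname{tr}(H_kR_k^{\rm sp})/n_k\in[c,C]$ and $0\le\alpha_k'\le C$. For a unit vector $y$, the variable $n_ky^\top S_ky$ is the squared norm of a Gaussian vector with bounded covariance. Bernstein's inequality and a union bound over a $1/4$-net give

$$\|S_k-\Sigma_k\|=O_p\big(\sqrt{T/n}\big).$$

Hence, for $p\le3$,

$$\operatorname{tr}S_k^p-\operatorname{tr}\Sigma_k^p=p\operatorname{tr}\{\Sigma_k^{p-1}(S_k-\Sigma_k)\}+O_p(T^2/n)=o_p(1),$$

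because the linear term is a centered Gaussian quadratic form with variance $O(T/n)$. Thus $\bar\lambda_k=\alpha_k+\alpha_k'+o_p(1/T)$ and $c_{kp}=\alpha_k^p\mu_p(\phi_k)+o_p(1/T)$.

Counting pairs and triples of distinct times gives

$$\mu_2(\phi)=2\sum_{d=1}^{T-1}\Big(1-\frac dT\Big)\phi^{2d},\qquad \mu_3(\phi)=6\sum_{d=2}^{T-1}(d-1)\Big(1-\frac dT\Big)\phi^{2d}.$$

So $\mu_3^2/\mu_2^3$ converges to $9\phi^2/\{2(1-\phi^2)\}$ in $C^1$ on compact subsets of $(0,1)$. The limit has positive derivative. Consequently $\tilde\phi_k$ is consistent, and

$$|\hat\phi_k-\phi_k|+|\hat\alpha_k-\alpha_k|=o_p(1/T),\qquad \|\hat\Pi-\Pi\|=o_p(1), \tag{20}$$

where the second statement uses (3).

**(C) Matching the eigenvectors.** Work in ROI 1 and drop its subscript. Apply Lemma 3 with $D_j=r_j\sigma^2HR^{\rm sp}H+\tau^2H$ and $z=\alpha r_J+\alpha'+i/T$.

For $D=HR^{\rm sp}H$ or $D=H$, the function $\operatorname{tr}(D\Xi)/T$ is the Stieltjes transform of a positive measure of mass at most $\|D\|\operatorname{tr}S/T=O_p(1)$. By Lemma 2,

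$$\operatorname{tr}(D_J\Xi)/n_1=O_p(T/n),\qquad \delta_J=O_p(n^{-1/2}+T/n).$$

Both are $o_p(1/T)$, since $n/T^2\to\infty$. Hence $1/G_J=-i/T+o_p(1/T)$. Taking the imaginary part of $G_J/T$ gives

$$\sum_i\frac{(u_i^\top v_J)^2}{1+T^2\{\lambda_i(S)-\alpha r_J-\alpha'\}^2}=1-o_p(1).$$

By (B) and Weyl's inequality, $\hat\lambda_i=\{\lambda_i(S)-\alpha'\}/\alpha+o_p(1/T)$ and $\hat r_j=r_j+o_p(1/T)$, uniformly in $i$ and $j$. The gap bound in (19) then shows that the indices with $j(i)\ne J$ carry total weight $\sum(u_i^\top v_J)^2=o_p(1)$. Averaging over $J$ gives $T^{-1}\sum_i(u_i^\top v_{j(i)})^2\to1$ in probability.

The estimator does not depend on the signs of the $u_i$, so choose them with $u_i^\top v_{j(i)}\ge0$. Then

$$\sum_i\|u_i-v_{j(i)}\|^2=o_p(T). \tag{21}$$

Call $i$ *good* if $(u_i^\top v_{j(i)})^2>1/2$. All but $o_p(T)$ indices are good, and $j(\cdot)$ is injective on the good indices.

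**(D) Recovering the signs.** Define

$$A_1=\hat F-F,\qquad A_2=\sum_{i\text{ good}}v_{j(i)}(u_i-v_{j(i)})^\top,$$

and set both to zero if $\hat R_1$ is undefined. Each has norm at most 2. By (21), each has expected squared Frobenius norm $o(T)$.

Let $D=\sum_j\pm v_jv_j^\top$ with any fixed signs. Then $DS_1D$ has the same law as $S_1$, and this substitution replaces $A_m$ by $DA_mD$. Hence $\mathbb E(A_m^\top A_m)$ is diagonal in the basis $(v_j)$. By (18),

$$\mathbb E\|A_me_1\|^2+\mathbb E\|A_me_T\|^2\le\frac CT\,\mathbb E\|A_m\|_F^2\to0,\qquad m=1,2. \tag{22}$$

By (20) and (22), $\hat\Pi\hat F\hat\Pi$ is within $o_p(1)$ in operator norm of $e_1e_T^\top+e_Te_1^\top$. The extreme eigenvalues of the latter are $\pm1$, with eigenvectors $(e_1\pm e_T)/\sqrt2$. By the Davis–Kahan bound, the four sign choices give $\hat e=\Gamma e_1+o_p(1)$, one for each $\Gamma\in\{\pm I,\pm F\}$.

Fix $\Gamma$ and the corresponding $\hat e$, which is a function of the noise. Write $\Gamma v_j=\varepsilon_jv_j$ with $\varepsilon_j=\pm1$. Then

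$$\sum_{i\text{ good}}\{u_i^\top\hat e-\varepsilon_{j(i)}v_{j(i)}(1)\}^2\le2\|\hat e-\Gamma e_1\|^2+2\|A_2\Gamma e_1\|^2=o_p(1).$$

By (18), a good index with $\sin\xi_{j(i)}\ge\delta$ and $\operatorname{sgn}(u_i^\top\hat e)\ne\varepsilon_{j(i)}$ contributes at least $\delta^2/(4T)$ to this sum. Since $\delta$ is arbitrary, only $o_p(T)$ signs are wrong. With (19)–(21), this gives

$$\|\hat O-\Gamma\|_F^2=\sum_i\|\operatorname{sgn}(u_i^\top\hat e)\hat v_{j(i)}-\Gamma u_i\|^2=o_p(T).$$

The net argument in (B) gives $\|W\|^2=O_p(n)$, so $\|(\hat O-\Gamma)W\|_F^2=o_p(nT)$. Since $\hat O$ is independent of $a$,

$$\mathbb E\{\|(\hat O-\Gamma)a_k\|^2\mid W\}\le L\|\hat O-\Gamma\|_F^2=o_p(T).$$

By (1), $\|\hat Z-\Gamma Z\|_F^2=o_p(nT)$, which proves part (a).

**(E) Impossibility.** We use an Assouad-type argument. Let $q=\lfloor T/8\rfloor$. We first construct orthonormal vectors $w_1,\dots,w_{2q}$ with $Fw_l=w_l$, such that for $O_l=I-2w_lw_l^\top$ the Kullback–Leibler divergence between the laws of $Z$ and $O_lZ$ is at most $C$.

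The scan is a linear function, acting on columns, of $a$, white noise and $n$ independent AR(1) series. The first two have orthogonally invariant laws. By data processing and the Gaussian divergence formula, the divergence is at most

$$Cn\max_k\|O_lR_{\phi_k}^{-1}O_l-R_{\phi_k}^{-1}\|_F^2 .$$

If the $\phi_k$ are all equal, take $w_l=v_{2l-1}$, and this bound is zero.

If $n=O(T^2)$, take a unit vector $w_l$ in the span of $s_{4l-3}$ and $s_{4l-1}$ whose first coordinate is zero. Then $Fw_l=w_l$, and hence $\Pi w_l=0$. Also $\|(P-2\cos\omega_{4l-1}\,I)w_l\|\le C/T$. By (3), the divergence is at most $Cn/T^2\le C$.

Let $\hat Z$ be any function of $Y$; for a randomized estimator, condition on its random seed. Put $\rho_l=w_l^\top\hat ZZ^\top w_l$ and $\mathcal B_l=\{Z:\rho_{2l-1}\rho_{2l}\le0\}$ for $l\le q$. Replacing $Z$ by $O_{2l}Z$ leaves $\hat Z$ and $\rho_{2l-1}$ unchanged and reverses the sign of $\rho_{2l}$. So $O_{2l}Z\notin\mathcal B_l$ implies $Z\in\mathcal B_l$.

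The Bretagnolle–Huber inequality states that $P_0(\mathcal B)+P_1(\mathcal B^c)\ge\frac12e^{-\mathrm{KL}(P_0,P_1)}$ for every event $\mathcal B$ (Tsybakov, 2009). Therefore

$$2\Pr(Z\in\mathcal B_l)\ge\Pr(Z\in\mathcal B_l)+\Pr(O_{2l}Z\notin\mathcal B_l)\ge c .$$

Each $\Gamma\in\{\pm I,\pm F\}$ multiplies all the $w_l$ by one common sign. On $\mathcal B_l$, for each $\Gamma$, at least one $w\in\{w_{2l-1},w_{2l}\}$ therefore satisfies

$$\|w^\top(\hat Z-\Gamma Z)\|^2\ge\|w^\top Z\|^2 .$$

The Gaussian vector $Z^\top w$ has covariance at least $cI$. Hence $\|w^\top Z\|^2\ge cn/2$ with probability tending to one, uniformly over fixed unit vectors $w$.

Let $N_*$ count the $l\le q$ for which $Z\in\mathcal B_l$ and this norm bound holds for both $w_{2l-1}$ and $w_{2l}$. Then $\ell(\hat Z,Z)\ge cN_*/T$, while $N_*\le T$ and $\mathbb EN_*\ge cT$. It follows that $\Pr(N_*\ge cT/2)\ge c/2$, which proves part (b). ∎
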